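# Localization at a Fixed Marginal: Beyond Fixed Points of Local Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhivotovskiy and Hanneke bounded the excess risk of empirical risk minimization (ERM) under Massart noise with margin $h$ by a fixed point of the local empirical entropy of the worst possible sample. We replace this fixed point by a distribution-dependent quantity, the integrated local entropy $\Gamma_h$. For every class and every marginal distribution, it bounds the worst-case excess risk of every ERM from above and, when $h\le 1/2$, from below. The bounds agree up to absolute constants (also in the index $h$) and an additive term that does not depend on the noise. For ERM over a suitable net this term is $1/n$. Our upper bound implies the earlier one and gives the rate $d/(nh)$ for homogeneous halfspaces under isotropic log-concave marginals. Our lower bound shows that, at a fixed marginal, every ERM can miss the minimax risk by a factor $\log^{1/3}(1/h)$.

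## 1. Introduction

Bounded label noise allows ERM to converge faster than $1/\sqrt n$, and much work has gone into finding the complexity term in this faster rate. For a class of VC dimension $d$, Massart and Nédélec [20] obtained the rate $\frac{d}{nh}\log\frac{nh^2}{d}$. Giné and Koltchinskii [9] refined the logarithm using Alexander's capacity. Zhivotovskiy and Hanneke [25] then proved the bound $\gamma^{\rm loc}_{h,h}(n)/n$, where $\gamma^{\rm loc}_{h,h}$ is a fixed point of the local empirical entropy. They showed that it is minimax optimal under a regularity assumption when $h$ stays away from $0$ and $1$.

That theorem describes the hardest marginal distribution. Its authors asked for a distribution-dependent version, and whether it would reach the rates of Balcan and Long [3] for halfspaces. They also asked how local entropy gives way to chaining as $h$ decreases.

Several distribution-dependent upper bounds are known. They use local Rademacher complexities [4, 14], the doubling dimension [7, 10], or local entropies, with bracketing for ERM and without it for ERM over a net [24]. Less is known about their tightness. Bartlett and Mendelson [5] describe ERM for one joint distribution through its own empirical process, which does not identify the worst noise for a given marginal. Lecué and Mendelson [15] give a lower bound in terms of a Gaussian width, for the squared loss and sufficiently large $n$. The recent optimal bounds under Tsybakov noise [11] and in the agnostic case [21] are distribution-free.

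In this paper we fix both the class and the marginal and determine the largest risk that bounded noise can inflict on ERM. The answer adds up the contributions of all noise levels between $h$ and $1$. The main new step is the lower bound: we build a noise pattern from the maximizer of an independent Rademacher process and show that ERM fails to exploit it. To our knowledge, no earlier bound was known to be tight in this sense for all classes and marginals. The sections are as follows.

- Section 2 fixes notation and recalls the theorem that we improve.
- Section 3 gives two tools from empirical process theory.
- Section 4 defines the complexity measure, states the main theorem and proves the upper bound.
- Section 5 proves the lower bound.
- Section 6 separates ERM from the minimax risk.
- Section 7 treats specific classes, and Section 8 lists what remains open.

## 2. Notation and Previous Results

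Let $\mathcal F$ be a class of classifiers $\mathcal X\to\{-1,1\}$, not necessarily of finite VC dimension. Fix a distribution $\mu$ on $\mathcal X$ and a sample size $n$. The sample $(X_i,Y_i)_{i\le n}$ is i.i.d. from a distribution $P$ with marginal $\mu$ and regression function $\eta(x)=\mathbb E[Y|X=x]$. We write $R(f)=P(f(X)\ne Y)$ and $R_n(f)$ for its empirical version. An ERM is any rule returning a minimizer $\hat f$ of $R_n$ over $\mathcal F$. All rules and suprema are assumed measurable.

The symbols $\lesssim,\gtrsim,\simeq$ hide absolute constants, and $C$ is an absolute constant that may change between occurrences. We put $\log x=\ln(x\vee e)$. Shannon entropy is denoted by $\operatorname{Ent}$, and the $\varepsilon_i$ are independent Rademacher signs. Distances are measured in sample points:
$$\rho_n(f,g)=|\{i: f(X_i)\ne g(X_i)\}|,\qquad \rho(f,g)=n\mu(f\neq g).$$
Let $\mathcal B(g,r)=\{f\in\mathcal F:\rho(f,g)\le r\}$. An $r$-packing is a set whose pairwise distances exceed $r$.

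For $h\in[0,1]$, let $\mathcal P_h$ be the set of distributions with marginal $\mu$ that satisfy *Massart's condition*: some $f^*\in\mathcal F$ has $\eta f^*\ge h$ almost surely. The distribution with $\eta=tf$ is denoted by $P_{f,t}$. We work with the rescaled excess risk
$$\mathcal E(f)=n\bigl(R(f)-R(f^*)\bigr)=n\int_{f\ne f^*}|\eta|\,d\mu .$$
For $P\in\mathcal P_h$,
$$\mathcal E(f)\ge h\rho(f,f^*),\qquad |\mathcal E(f)-\mathcal E(g)|\le\rho(f,g).\tag{1}$$

Let $\mathcal M^{\rm loc}(k,h)$ be the largest size of an $r/2$-packing of a ball of radius $r/h$ in $(\mathcal F,\rho_n)$, over all $r\ge k$, all centers in $\mathcal F$ and all positions of the $n$ points. Put
$$\gamma^{\rm loc}_{h,h}(n)=\max\{k\in\mathbb N: hk\le\log\mathcal M^{\rm loc}(k,h)\}.$$
The main theorem of [25] states that if $\mathcal F$ has VC dimension $d$, $h>\sqrt{d/n}$ and $P\in\mathcal P_h$, then any ERM satisfies
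$$\mathbb E\,\mathcal E(\hat f)\lesssim\gamma^{\rm loc}_{h,h}(n),\qquad \mathcal E(\hat f)\lesssim\gamma^{\rm loc}_{h,h}(n)+\frac{\log(1/\delta)}h,\tag{2}$$
the second bound holding with probability at least $1-\delta$.

## 3. Preliminaries from Empirical Processes

Let $Z_f=n(R(f)-R_n(f))$, and let $T\subseteq\mathcal F$ be finite. For an event $\mathcal A$ of positive probability determined by the sample, $\mathbb E_{\mathcal A}$ is the expectation conditional on $\mathcal A$, and $u=\ln(1/\mathbb P(\mathcal A))$. The first lemma is a standard change of measure, as used in PAC-Bayesian and information-theoretic chaining [1, 2].

**Lemma 1.** *Let $G,G'$ be random elements of $T$ that are conditionally independent given the sample, with conditional laws $Q,Q'$. Let $q,q'$ be fixed distributions on $T$. For $\lambda\in(0,1]$,*
$$\mathbb E_{\mathcal A}(Z_G-Z_{G'})\le\lambda\,\mathbb E_{\mathcal A}\rho(G,G')+\frac{\mathbb E_{\mathcal A}\mathrm{KL}(Q\|q)+\mathbb E_{\mathcal A}\mathrm{KL}(Q'\|q')+u}{\lambda}.$$

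**Proof.** Put $\Theta_{f,g}=\lambda(Z_f-Z_g)-\lambda^2\rho(f,g)$. The difference of the losses of $f$ and $g$ lies in $[-1,1]$ and has second moment $\mu(f\ne g)$. Hence $e^x\le1+x+x^2$ gives $\mathbb Ee^{\Theta_{f,g}}\le1$. Given the sample, the variational formula for relative entropy bounds the mean of $\Theta_{G,G'}$ by
$$\mathrm{KL}(Q\|q)+\mathrm{KL}(Q'\|q')+\ln\sum_{f,g}q(f)q'(g)e^{\Theta_{f,g}}.$$
By Jensen's inequality, the last term has $\mathbb E_{\mathcal A}$-expectation at most $u$. ∎

The second lemma is a Sudakov–Fernique inequality for bounded summands. We will need it with leading constant close to one. The proof, in the appendix, combines Lindeberg's replacement method with the soft maximum used by Chatterjee [8].

**Lemma 2 (Comparison).** *Let $U,U'$ be centered random vectors in $\mathbb R^T$, in each of which any two coordinates differ by at most $2$. Suppose that for some $\kappa>0$ and all $f,g$,*
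$$(1+\kappa)\,\mathbb E(U_f-U_g)^2\le\mathbb E(U'_f-U'_g)^2 .$$
*Let $\Sigma,\Sigma'$ be sums of $n$ independent copies of $U,U'$, and let $\beta=\frac14\ln(1+\kappa)$. For all $a,\ell\in\mathbb R^T$ with $\sum_fe^{-\ell_f}\le1$,*
$$\mathbb E\max_{f\in T}(\Sigma_f+a_f-\ell_f/\beta)\le\mathbb E\max_{f\in T}(\Sigma'_f+a_f).$$

## 4. Integrated Local Entropy

We start with the population version of the fixed point. Let $\mathcal M(r)$ be the supremum over $g\in\mathcal F$ of the sizes of $r/2$-packings of $\mathcal B(g,r)$. For $t>0$ put
$$\gamma(t)=\sup\{r\ge0:\ln\mathcal M(r)\ge4t^2r\}\le 2n.$$
A ball of radius $r$ is covered by $\mathcal M(r)$ balls of radius $r/2$. Iterating this, any $v$-packing $N\subseteq\mathcal F$ and any $g\in\mathcal F$ satisfy
$$\ln|N\cap\mathcal B(g,2^jv)|\le\sum_{i=0}^j\ln\mathcal M(2^iv).\tag{3}$$
In particular,
$$\ln|N\cap\mathcal B(g,r)|\le16t^2r\qquad\text{if } r\ge v>\gamma(t).\tag{4}$$

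The packings that determine $\gamma(t)$ for different $t$ may lie in unrelated parts of the class. To add up their effects correctly, we measure all scales with one prior.

**Definition 3.** For a finitely supported distribution $\pi$ on $\mathcal F$, let
$$H_\pi(s)=-\sum_f\pi(f)\ln\sum_g\pi(g)e^{-s\rho(f,g)},\qquad r_\pi(t)=H_\pi'(t^2).$$
The *integrated local entropy* at margin $h\in[0,1]$ is
$$\Gamma_h=\sup_\pi\int_0^1r_\pi(t\vee h)\,dt .$$

The function $H_\pi$ is due to Haussler and Opper [12]. The integral is a truncated relative of Liu's rate-distortion integral [16], which is a form of Talagrand's majorizing measure functional.

We record its elementary properties. The function $H_\pi$ is concave and nondecreasing with $H_\pi(0)=0$, so $r_\pi(t)$ and $\Gamma_h$ are nonincreasing. Let $K_s(f,\cdot)$ be the distribution proportional to $\pi(\cdot)e^{-s\rho(f,\cdot)}$. Direct calculation gives
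$$H_\pi(s)=\sum_f\pi(f)\Bigl(\mathrm{KL}(K_s(f,\cdot)\|\pi)+s\sum_gK_s(f,g)\rho(f,g)\Bigr).\tag{5}$$
Also, $r_\pi(0)$ is the mean distance between two independent draws from $\pi$. Suppose that numbers $t_k\in(0,1]$ differ pairwise by factors of at least $2$. Since $H_\pi(t^2)=\int_0^t2s\,r_\pi(s)ds$ and $\sum_{t_k\ge s}t_k^{-1}\le2/s$, for every $a\in[0,1]$ we have
$$\sum_k\frac{H_\pi(t_k^2)}{t_k}\le4\int_0^1r_\pi(t)\,dt\le4\Gamma_a+4a\,r_\pi(0).\tag{6}$$

The next proposition, proved in the appendix, shows that at a single scale we recover the fixed point.

**Proposition 4.** *For $t\in(0,1]$,*
$$\tfrac1{17}\gamma(t)\le\sup_\pi r_\pi(t)\le10\bigl(\gamma(t/8)+t^{-2}\bigr).$$

Distances in $\rho$ cannot detect modifications on null sets, but ERM can. We therefore need one more quantity. Put $r_0=\gamma(1)+1$ and
$$V(g)=\sup_{f\in\mathcal B(g,r_0)}\rho_n(f,g),\qquad\Lambda=1+\sup_{g\in\mathcal F}\mathbb EV(g).$$
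Neither $r_0$ nor $\Lambda$ depends on $h$. From now on $T$ is a maximal $r_0$-packing of $(\mathcal F,\rho)$. It is finite by (4). Let $p(f)$ be an element of $T$ nearest to $f$, so that $\rho(f,p(f))\le r_0$.

**Theorem 5.** *There is an absolute constant $c\in(0,1)$ such that the following holds for every class $\mathcal F$, marginal $\mu$, sample size $n$ and ERM $\hat f$.*

*(i) If $h\in[0,1]$ and $P\in\mathcal P_h$, then*
$$\mathbb E\bigl(R(\hat f)-R(f^*)\bigr)\lesssim\frac{\Gamma_{ch}+\Lambda}{n}.$$
*If $h>0$, then with probability at least $1-\delta$,*
$$R(\hat f)-R(f^*)\lesssim\frac{\Gamma_{ch}+\Lambda}{n}+\frac{\log(1/\delta)}{nh}.$$

*(ii) If $h\in[0,1/2]$, then*
$$\sup_{P\in\mathcal P_h}\mathbb E\bigl(R(\hat f)-R(f^*)\bigr)+\frac\Lambda n\gtrsim\frac{\Gamma_{2h}}{n}.$$

*(iii) If $\hat f$ instead minimizes $R_n$ over $T$, then (i) and (ii) hold with $\Lambda$ replaced by $1$.*

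*(iv) If $h\in(0,1]$, then $\Gamma_{ch}\lesssim\gamma^{\rm loc}_{h,h}(n)$ and $\Lambda\lesssim\gamma^{\rm loc}_{1,1}(n)\le\gamma^{\rm loc}_{h,h}(n)$.*

Parts (i) and (iv) imply (2). Part (ii) makes no regularity assumption and stays tight as $h\to0$. For a VC class, $\gamma^{\rm loc}_{1,1}(n)\lesssim d\log(n/d)$ by [25], so $\Lambda/n$ is at most the classical noiseless rate. We prove (i) here, (ii) in Section 5 and (iv) in the appendix. Part (iii) is proved along with (i) and (ii).

Put $\tilde f=p(\hat f)$ and $\Delta=n(R_n(\tilde f)-\min_TR_n)$. In the setting of (iii) we have $\Delta=0$. The quantity $\Lambda$ enters the proofs only through the following bound on $\Delta$.

**Lemma 6 (Projection).** *Let $\pi$ be the law of $\tilde f$ given $\mathcal A$. Then*
$$\mathbb E_{\mathcal A}\Delta\le2\Lambda+\operatorname{Ent}(\pi)+u,\qquad\operatorname{Ent}(\pi)\le34H_\pi(1)+1.$$

**Proof.** We have $\Delta\le\rho_n(\hat f,\tilde f)\le V(\tilde f)$. Deleting one sample point decreases $V(g)$ by $0$ or $1$, and these decrements sum to at most $V(g)$. Every such self-bounding function satisfies $\ln\mathbb Ee^{V(g)}\le(e-1)\mathbb EV(g)$ [6, Theorem 6.12]. By Jensen's inequality,
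$$\mathbb E_{\mathcal A}\bigl(V(\tilde f)+\ln\pi(\tilde f)\bigr)\le\ln\mathbb E_{\mathcal A}\sum_g\pi(g)e^{V(g)}\le2\Lambda+u.$$
This is the first claim. For $g\in T$, inequality (4) with $t=1$ gives
$$\sum_{f\in T}e^{-34\rho(f,g)}\le1+\sum_{k\ge2}e^{16k-34(k-1)}\le2.$$
Jensen's inequality now yields
$$\operatorname{Ent}(\pi)-H_\pi(34)\le\ln\sum_{f,g\in T}\pi(g)e^{-34\rho(f,g)}\le\ln2.$$
Finally, $H_\pi(34)\le34H_\pi(1)$ by concavity. ∎

**Proof of Theorem 5(i).** Let $\pi$ be as in Lemma 6 and $f_0=p(f^*)$. By (1),
$$\mathcal E(\tilde f)\le r_0+Z_{\tilde f}-Z_{f_0}+\Delta.$$
Fix $a\in(0,1)$, let $t_k=2^{-k}$, and let $J$ be the first index with $t_J\le a$. Given the sample, draw $G_k\sim K_{t_k^2}(\tilde f,\cdot)$ independently for $0\le k\le J$.

Apply Lemma 1 along the chain $\tilde f,G_0,\dots,G_J,f_0$, with $\lambda=t_0,t_1,\dots,t_J,t_J$ on the successive links. The reference measure is the point mass for $f_0$ and is $\pi$ for the other elements. By (5) and the triangle inequality through $\tilde f$,
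$$\begin{aligned}
\mathbb E_{\mathcal A}(Z_{\tilde f}-Z_{G_0})&\le\operatorname{Ent}(\pi)+H_\pi(1)+u,\\
\mathbb E_{\mathcal A}(Z_{G_{k-1}}-Z_{G_k})&\le\bigl(H_\pi(t_{k-1}^2)+H_\pi(t_k^2)+u\bigr)/t_k,\\
\mathbb E_{\mathcal A}(Z_{G_J}-Z_{f_0})&\le a\,\mathbb E_{\mathcal A}\rho(\tilde f,f_0)+\bigl(H_\pi(t_J^2)+u\bigr)/t_J.
\end{aligned}$$
Add these bounds, and use Lemma 6, (6) and $r_\pi(0)\le2\mathbb E_{\mathcal A}\rho(\tilde f,f_0)$. Since $r_0\le17\Gamma_a+1$ by Proposition 4, we obtain, for an absolute $C_0\ge1$,
$$\mathbb E_{\mathcal A}\mathcal E(\tilde f)\le C_0\Bigl(\Gamma_a+\Lambda+\frac ua+a\,\mathbb E_{\mathcal A}\rho(\tilde f,f_0)\Bigr).$$

If $h>0$, take $a=ch$ with $c=1/(2C_0)$. By (1), $h\rho(\tilde f,f_0)\le\mathcal E(\tilde f)+r_0$, so the last term can be absorbed. As in [16], no peeling is needed. Using $\mathcal E(\hat f)\le\mathcal E(\tilde f)+r_0$, we get
$$\mathbb E_{\mathcal A}\mathcal E(\hat f)\le C(\Gamma_{ch}+\Lambda+u/h).\tag{7}$$
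The sure event gives the bound in expectation. If the event $\{\mathcal E(\hat f)>C(\Gamma_{ch}+\Lambda+\ln(1/\delta)/h)\}$ had probability above $\delta$, it would violate (7). This gives the bound in deviation. For $h=0$, take $u=0$ and let $a\to0$. ∎

## 5. Lower Bound for Empirical Risk Minimization

We first show that each scale separately is hard for every learner.

**Lemma 7.** *Let $t\in(0,1/2]$ and $F\sim\pi$. Every learner $\bar f$ that uses at most $n$ examples from $P_{F,t}$ satisfies $r_\pi(2t)\le21\,\mathbb E\rho(\bar f,F)$.*

**Proof.** Let $I_m$ be the mutual information between $F$ and $m$ examples. Write $\mathrm{Aff}(f,g)=\int\sqrt{dP_{f,t}\,dP_{g,t}}$. The inequalities of Haussler and Opper [12] state that
$$-\mathbb E\ln\sum_g\pi(g)\mathrm{Aff}(F,g)^m\le I_m\le-\mathbb E\ln\sum_g\pi(g)e^{-m\mathrm{KL}(P_{F,t}\|P_{g,t})}.$$
For arbitrary classifiers $f,g$,
$$\mathrm{KL}(P_{f,t}\|P_{g,t})=t\ln\tfrac{1+t}{1-t}\,\mu(f\ne g)\le3t^2\rho(f,g)/n,$$
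$$\mathrm{Aff}(f,g)=1-\bigl(1-\sqrt{1-t^2}\bigr)\mu(f\ne g)\le e^{-t^2\rho(f,g)/(2n)}.$$
Therefore, by concavity,
$$I_{8n}-I_n\ge H_\pi(4t^2)-H_\pi(3t^2)\ge t^2r_\pi(2t).$$
The posterior predictive distribution minimizes the expected divergence from $P_{F,t}$. Hence, for $m\ge n$,
$$I_{m+1}-I_m\le\mathbb E\,\mathrm{KL}(P_{F,t}\|P_{\bar f,t})\le3t^2\,\mathbb E\rho(\bar f,F)/n.$$
Sum over $n\le m<8n$. ∎

Let $h\in(0,1/2]$ and
$$\mathfrak M=1+\inf_{\bar f}\sup_{P\in\mathcal P_h}\mathbb E\,\mathcal E(\bar f),$$
where the learner may depend on $\mu$ and $h$. Under $P_{F,t/2}$ we have $\mathcal E(\bar f)=\frac t2\rho(\bar f,F)$. Lemma 7 and Proposition 4 thus give
$$t\,r_\pi(t)\le42\,\mathfrak M,\qquad t\gamma(t)\le714\,\mathfrak M\qquad(2h\le t\le1).\tag{8}$$
In particular $r_0\lesssim\mathfrak M$, and integration gives
$$\Gamma_{2h}\lesssim\mathfrak M\log(1/h).\tag{9}$$

Our task is to remove this logarithm for ERM. The next lemma shows that the scales do add up in the amount by which ERM overfits. It adapts to label noise the Gaussian area arguments of Pathak and Zhivotovskiy [22] and Zadik [23]. See also [17] for Bernoulli processes.

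**Lemma 8 (Overfitting).** *For a nonempty finite $N\subseteq\mathcal F$, let $\psi_g(t)=\mathbb E\max_{f\in N}n(R_n(g)-R_n(f))$, computed under $P_{g,t}$. For every $\pi$ and $a\in(0,1/2]$,*
$$\int_{2a}^1r_\pi(t)\,dt\le84\sum_g\pi(g)\bigl(\psi_g(a)-\psi_g(1/2)\bigr).$$

**Proof.** The signs $\zeta_i=Y_ig(X_i)$ are i.i.d. with mean $t$ and are independent of the $X_i$. The maximum equals
$$\Psi=\max_{f\in N}\sum_i(-\zeta_i)\mathbf 1[f(X_i)\ne g(X_i)].$$
Let $\Psi_i$ be the maximum without the $i$th summand. It is attained at the ERM $f_i$ over $N$ on the other examples, with ties broken by a fixed order. If $\zeta_i=1$, then $\Psi\le\Psi_i$. If $\zeta_i=-1$, then $\Psi\ge\Psi_i+\mathbf 1[f_i(X_i)\ne g(X_i)]$. Differentiating the product measure,
$$-\psi_g'(t)=\frac12\sum_i\mathbb E\bigl(\Psi|_{\zeta_i=-1}-\Psi|_{\zeta_i=1}\bigr)\ge\frac12\mathbb E\rho(f_n,g).$$
By Lemma 7, the $\pi$-average of the right side is at least $r_\pi(2t)/42$. Integrate over $[a,1/2]$. ∎

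We also need weights for Lemma 2.

**Lemma 9.** *For each $g\in\mathcal F$ there is $\ell^g\in[0,\infty)^T$ with $\sum_fe^{-\ell^g_f}\le1$ and $\ell^g_f\lesssim\mathfrak M+h^2\rho(f,g)$.*

**Proof.** For $r\ge r_0$, put $t=1\wedge(2h\vee715\,\mathfrak M/r)$. Then $r>\gamma(t)$, by the definition of $r_0$ if $t=1$ and by (8) otherwise. Thus
$$\ln\mathcal M(r)\le4t^2r\lesssim h^2r+\min(r,\mathfrak M^2/r).$$
Summing over dyadic radii in (3) gives $\ln|T\cap\mathcal B(g,r)|\lesssim\mathfrak M+h^2r$ for all $r\ge0$. List $T$ in order of increasing distance from $g$, and give the $j$th element the value $\ln(2j^2)$. ∎

Overfitting by itself does not imply a large excess risk, since ERM may overfit only where the labels are nearly uninformative. The proof below chooses the noise so that it does.

**Proof of Theorem 5(ii).** Put
$$S=\Lambda+\sup_{P\in\mathcal P_h}\mathbb E\,\mathcal E(\hat f)\ge\mathfrak M,$$
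with $1$ in place of $\Lambda$ for part (iii). We must show $\Gamma_{2h}\lesssim S$.

It suffices to treat $0<h\le h_0$ for an absolute constant $h_0$. Larger $h$ is covered by (9). The case $h=0$ follows in the limit, because $\mathcal P_h\subseteq\mathcal P_0$ and $\Gamma_0\le\Gamma_{2h}+2hn$.

Let $\alpha=10^{-3}$. We always use Lemma 2 with $\kappa=\alpha^2$, so $\beta<1$ is an absolute constant. By Lemma 9, we can choose $h_0\le\alpha$ so that
$$\ell^g_f\le\ell^g_f/\beta\le CS+h\rho(f,g)/10.\tag{10}$$
Every random element $G$ of $T$ has entropy at most $\mathbb E\ell^g_G$. All maxima below are over $f\in T$.

*Step 1: a consequence of small risk.* Let $P\in\mathcal P_h$. Then $\mathbb E\,\mathcal E(\tilde f)\le S+r_0\lesssim S$. Lemma 6, (10) with $g=f^*$, and (1) give $\mathbb E\Delta\lesssim S$. The function $Z_f-\mathcal E(f)$ differs from $-nR_n(f)$ by a constant, so $\tilde f$ maximizes it up to $\Delta$. Evaluating the second maximum below at $\tilde f$, we get
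$$\mathbb E\max(Z_f-\mathcal E(f))-\mathbb E\max(Z_f-2\mathcal E(f))\le\mathbb E\,\mathcal E(\tilde f)+\mathbb E\Delta\le CS.\tag{11}$$

*Step 2: random perturbations.* Fix $g\in T$ and write $\rho_f=\rho(f,g)$. Let
$$\xi_f=\frac12\sum_i\varepsilon_if(X_i),\qquad W(s)=\mathbb E\max(\xi_f-s\rho_f),\qquad W_g=W(3h/2).$$
The function $W$ is nonnegative and nonincreasing. Let $\xi'$ be an independent copy of $\xi$, built from $(X_i',\varepsilon_i')_{i\le n}$. Let $F$ be the first maximizer of $\xi'_f-\frac32h\rho_f$ in a fixed order. Evaluating at $F$ shows that
$$W(5h/4)\ge W_g+\tfrac h4\mathbb E\rho_F.\tag{12}$$

Let $\omega$ be either a constant or $F$, and put $m^\omega_f=\mathbb E[\xi'_f|\omega]$. Suppose that for each value of $\omega$ we have a distribution $P_\omega\in\mathcal P_h$ with $|\eta|\le5\alpha$, and numbers $v_\omega,e_\omega$, such that under $P_\omega$
$$|\mathcal E(f)-h\rho_f+\alpha m_f^\omega-v_\omega|\le e_\omega\qquad\text{for all }f\in T.\tag{13}$$
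We claim that
$$\mathbb Ev_\omega-3\mathbb Ee_\omega+\tfrac h5\mathbb E\rho_F\le29\alpha^2W_g+CS.\tag{14}$$

By (11) and (13), $v_\omega-3e_\omega+\Phi_1(\omega)-\Phi_2(\omega)\le CS$, where
$$\Phi_j(\omega)=\mathbb E_{P_\omega}\max(Z_f-jh\rho_f+j\alpha m_f^\omega).$$
A summand of $\xi_f-\xi_{f'}$ has variance $\mu(f\ne f')$. A summand of $Z_f-Z_{f'}$ has variance
$$\mu(f\ne f')-(R(f)-R(f'))^2\in[1-25\alpha^2,1]\cdot\mu(f\ne f').$$
Put $\sigma_-=1-26\alpha^2$, $\sigma=\sqrt{1+\alpha^2}$ and $\sigma_+=1+3\alpha^2$. Lemma 2 then applies to each of the ordered pairs
$$(\sigma_-\xi,\ Z),\qquad(Z,\ \sigma\xi),\qquad(\sigma\xi+2\alpha\xi',\ \sigma_+\xi).$$
By (10), each application costs $CS$ and shifts the coefficient of $\rho_f$ by $h/10$.

Apply the first comparison for each $\omega$. Then average, using Jensen's inequality and $\mathbb Em^\omega_f=0$:
$$\mathbb E\Phi_1\ge\mathbb E\max(\sigma_-\xi_f-1.1h\rho_f)-CS\ge\sigma_-W(5h/4)-CS.$$
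Next apply the second comparison for each $\omega$, replace $m^\omega$ by $\xi'$ using the conditional Jensen inequality, and apply the third comparison:
$$\begin{aligned}\mathbb E\Phi_2&\le\mathbb E\max(\sigma\xi_f+2\alpha\xi_f'-1.9h\rho_f)+CS\\&\le\mathbb E\max(\sigma_+\xi_f-1.8h\rho_f)+CS\le\sigma_+W_g+CS.\end{aligned}$$
Together with (12) and $\sigma_+-\sigma_-=29\alpha^2$, these bounds prove (14).

Take first a constant $\omega$, the distribution $P_{g,h}$, and $v=e=0$. Then (14) gives
$$h\,\mathbb E\rho_F\le145\alpha^2W_g+CS.\tag{15}$$

*Step 3: the hard noise.* Now take $\omega=F$, and let $\nu$ be its law. For $f$ in the support of $\nu$, define
$$q_f(x,y)=\frac{\mathbb P(F=f\mid X'_1=x,\ \varepsilon'_1=y)}{\nu(f)},\qquad w_f(x)=\frac{q_f(x,f(x))-q_f(x,-f(x))}2.$$
Changing $\varepsilon'_1$ from $-f(X_1')$ to $f(X'_1)$ raises $\xi'_f$ by $1$ and raises every other coordinate by at most $1$. It therefore preserves the event $F=f$, and so $w_f\ge0$.

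Given $F=f$, each pair $(X_i',\varepsilon_i')$ has density $q_f$ with respect to its unconditional law. Hence
$$m^f_f-m^f_{f'}=n\int_{f'\ne f}w_f\,d\mu.\tag{16}$$
The conditional law of all $n$ pairs has divergence $\ln(1/\nu(f))$ from their unconditional law. The latter is a product measure, so this divergence is at least the sum of the marginal divergences:
$$n\int\frac12\sum_{y=\pm1}\bigl(q_f\ln q_f-q_f+1\bigr)(x,y)\,d\mu(x)\le\ln\frac1{\nu(f)}.$$
Both summands are nonnegative. Where $w_f(x)>4$, we have $q_f(x,f(x))\ge2w_f(x)>e^2$, so the integrand is at least $w_f(x)$. Thus
$$n\int_{w_f>4}w_f\,d\mu\le\ln\frac1{\nu(f)}.\tag{17}$$

Let $P_f$ have marginal $\mu$ and regression function
$$\eta(x)=f(x)\bigl(h+\alpha w_f(x)\mathbf 1[w_f(x)\le4]\bigr).$$
Then $P_f\in\mathcal P_h$ and $|\eta|\le5\alpha$. By (16), (17) and the triangle inequality, (13) holds with
$$v_f=\alpha m_f^f,\qquad e_f=h\rho_f+\ln(1/\nu(f)).$$
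We have $\mathbb Ev_F=\alpha\mathbb E\xi'_F\ge\alpha W_g$. By (10) and (15),
$$\mathbb Ee_F\le1.1h\,\mathbb E\rho_F+CS\le160\alpha^2W_g+CS.$$
Now (14) gives $\alpha W_g\le509\alpha^2W_g+CS$. Since $\alpha=10^{-3}$, we conclude that $W_g\lesssim S$ for every $g\in T$.

*Step 4: return to the entropy.* Use Lemma 8 with $N=T$. For any $g\in\mathcal F$, evaluating at $p(g)$ gives $\psi_g(1/2)\ge-r_0$. Moving the center to $p(g)$ and comparing $Z$ with $\sigma\xi$ gives
$$\psi_g(2h)=\mathbb E\max\bigl(Z_f-2h\rho(f,g)\bigr)\le r_0+\sigma W_{p(g)}+CS\lesssim S.$$
Hence $\int_{4h}^1r_\pi(t)dt\lesssim S$ for every $\pi$. By (8), the rest of the integral defining $\Gamma_{2h}$ is at most $4h\,r_\pi(2h)\le84S$. ∎

## 6. Comparison with the Minimax Risk

Inequality (9) extends the lower bound to all learners at the price of a logarithm. We now show that some power of the logarithm has to be paid.

**Theorem 10.** *For every sufficiently small $h>0$ there are a finite class, a marginal, a sample size and a proper learner $\bar f$ such that every ERM satisfies*
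$$\sup_{P\in\mathcal P_h}\mathbb E\,\mathcal E(\hat f)\gtrsim\log^{1/3}(1/h)\Bigl(1+\sup_{P\in\mathcal P_h}\mathbb E\,\mathcal E(\bar f)\Bigr).$$

**Proof.** Let $L$ be the largest integer with $2^{4L^3}\le1/h$. We may assume that $L$ is large. For $1\le k\le L$ put
$$Q=2^{L^2},\qquad N_k=Q^{2k},\qquad A=N_L^2\le1/h,\qquad m_k=(A/N_k)^2 .$$
A *block* of level $k$ is an array of points with $N_k$ rows and $Q$ columns. A *pattern* labels one point in each row by $-1$ and the others by $1$. There is one block of level $1$. Each pattern on a block of level $k<L$ has its own child block of level $k+1$. All blocks are disjoint.

A classifier chooses a pattern on the first block, then a pattern on the corresponding child, and so on. It visits between $0$ and $L$ blocks and labels all other blocks by $-1$. Each point of level $k$ has mass $m_k/n$, where $n$ is the normalizing integer.

There are $Q^{N_1+\dots+N_{k-1}}\le e^{N_k/Q}$ blocks of level $k$, and $\ln|\mathcal F|\lesssim A$. All distances are at most $2\sum_kQN_km_k\le2A^2$.

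*The risk of ERM.* We have $\gamma(1)\le\ln|\mathcal F|$. Since $\mathbb Ee^{\rho_n(f,g)}\le e^{2\rho(f,g)}$, also $\mathbb EV(g)\le2r_0+\ln|\mathcal F|$. Thus $\Lambda\lesssim A$.

Let $\pi$ be uniform on the classifiers that visit $L$ blocks, and let $t_k^2=(\ln Q)/m_k\le1$. Fix $f$, and condition on the level-$k$ block visited by $g\sim\pi$. Its rows are labeled independently, and each agrees with $f$ with probability at most $1/Q$. Therefore
$$\sum_g\pi(g)e^{-t_k^2\rho(f,g)}\le(2/Q)^{N_k},\qquad H_\pi(t_k^2)\ge N_k\ln(Q/2).$$
By (6),
$$\Gamma_{2h}\ge\frac{LA\ln(Q/2)}{4\sqrt{\ln Q}}-4hA^2\gtrsim AL^2.$$
Theorem 5(ii) shows that every ERM has $\sup_P\mathbb E\,\mathcal E(\hat f)\gtrsim AL^2$.

*A better learner.* Let $n_x$ be the number of examples at $x$, and let $D_x$ be the sum of their labels. Put $a_j=\mathbb E(\varepsilon_1+\dots+\varepsilon_j)_+\le\sqrt j/2$. Flag a block $B$ if
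$$\tau_B=\sum_{x\in B}\bigl((D_x)_+-a_{n_x}\bigr)>4A.$$
Return the classifier whose last visited block is a deepest flagged block, and which puts $-1$ at a smallest $D_x$ in each row of that block. If no block is flagged, return the constant $-1$.

There are at most $LQN_Le^{N_L/Q}$ points, and $m_k\ge N_L^2$. By Chernoff's bound, with probability at least $1-A^{-2}$ every point of every level $k$ has $m_k/2\le n_x\le2m_k$. Condition on such a design, and define
$$\chi_B=\sum_{\text{rows of }B}\ \max_{x\in\text{row}}|D_x-n_x\eta(x)|.$$
At level $k$, each of $\tau_B,\chi_B$ depends on at most $2QA^2/N_k$ labels and changes by at most $2$ when one label changes. By McDiarmid's inequality, it deviates from its mean by more than $4A$ with probability at most $2e^{-4N_k/Q}$. So no such deviation occurs in any block, except with probability $\sum_k4e^{-3N_k/Q}\le A^{-2}$. The two exceptional events contribute at most $4$ to $\mathbb E\,\mathcal E(\bar f)$. We now exclude them.

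The mean $\mathbb E(D_x)_+$ is nondecreasing in $\eta(x)$. Thus $\mathbb E\tau_B\le0$ when $f^*$ does not visit $B$, and every flagged block is visited by $f^*$.

The mean $\mathbb E|D_x|$ is even in $\eta(x)$. It is also convex, being a Bernstein polynomial of a convex function. Since $(D_x)_+=(D_x+|D_x|)/2$, it follows that $\mathbb E(D_x)_+\ge a_{n_x}+n_x\eta(x)/2$. In a block visited by $f^*$, use this bound where $f^*=1$, and use $(D_x)_+\ge0$ at the other $N_k$ points. This gives
$$\mathbb E\tau_B\ge v_B/4-A,\qquad\text{where }v_B=m_k\sum_{x\in B}\eta(x)_+.$$
Here $v_B$ is the cost of labeling all of $B$ by $-1$. If $B$ is not flagged, then $v_B\le36A$.

The output agrees with $f^*$ except on the deepest flagged block $B$ and on the deeper blocks visited by $f^*$. The deeper blocks cost at most $36AL$ in total. If in some row of $B$ the learner chooses $x$ instead of the correct $x^*$, then $D_x\le D_{x^*}$. Hence
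$$\tfrac{m_k}2\bigl(|\eta(x)|+|\eta(x^*)|\bigr)\le n_x\eta(x)-n_{x^*}\eta(x^*)\le2\max_{z\in\text{row}}|D_z-n_z\eta(z)|.$$
So $B$ costs at most $4\chi_B$. The sub-Gaussian maximal inequality gives $\mathbb E\chi_B\le2A\sqrt{\ln(2Q)}\lesssim AL$. Therefore $\mathbb E\,\mathcal E(\bar f)\lesssim AL$ for every $P\in\mathcal P_h$. Finally, $L\simeq\log^{1/3}(1/h)$. ∎

In this example (8) gives $\sup_{2h\le t\le1}t\gamma(t)\lesssim AL$. Even the worst of these fixed points therefore underestimates the risk of ERM by an unbounded factor.

## 7. Estimates for Specific Classes

Suppose that $\ln\mathcal M(r)\le D$ for all $r$, where $D\ge1$. Then $\gamma(t)\le D/(4t^2)$, and Proposition 4 gives
$$\Gamma_h\lesssim D/h,\qquad r_0\lesssim D.\tag{18}$$
We use this to answer the question of [25] about halfspaces. The case $h=1$ is the result of Balcan and Long [3]. Related bounds under noise, for specially chosen procedures, appear in [10, 24].

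**Proposition 11.** *Let $\mathcal F$ consist of the halfspaces $f_w(x)=\operatorname{sign}(w\cdot x)$, $|w|=1$, in $\mathbb R^d$ with $d\ge2$. Let $\mu$ be isotropic and log-concave. For $h\in(0,1]$ and $P\in\mathcal P_h$, every ERM satisfies, with probability at least $1-\delta$,*
$$R(\hat f)-R(f^*)\lesssim\frac{d+\log(1/\delta)}{nh}.$$

**Proof.** Every two-dimensional marginal of $\mu$ has a density that is at most $Ce^{-|z|/C}$ everywhere and at least $1/C$ on $|z|\le1/C$ [13, 19]. Integrating over a double wedge gives $\rho(f_w,f_{w'})\simeq n|w-w'|$. A volume argument then gives (18) with $D\simeq d$. It remains to show $\Lambda\lesssim d$.

Fix $w$. Every $f_{w'}\in\mathcal B(f_w,r_0)$ has $w'=w+\theta v$ with $|v|\le1$ and $\theta=Cd/n$. Disagreement at $x$ implies $|w\cdot x|\le\theta|v\cdot x|$. Put
$$\tilde X=\frac{\theta X}{|w\cdot X|}\mathbf 1[|w\cdot X|>\theta],\qquad\varphi(z)=z^2\wedge1.$$
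Then
$$V(f_w)\le\sum_i\mathbf 1[|w\cdot X_i|\le\theta]+\sup_{|v|\le1}\sum_i\varphi(v\cdot\tilde X_i).$$
The density bound in a plane containing $w$ and $v$ gives $\mu(|w\cdot X|\le\theta)\lesssim\theta$ and
$$\mathbb E(v\cdot\tilde X)^2\lesssim\theta^2\int_{|z_1|>\theta}\frac{|z|^2}{z_1^2}e^{-|z|/C}dz\lesssim\theta.$$
In particular $\mathbb E|\tilde X|^2\lesssim d\theta$. Since $\varphi$ is $2$-Lipschitz, symmetrization and the contraction principle [18] yield
$$\mathbb EV(f_w)\lesssim n\theta+\mathbb E\Bigl|\sum_i\varepsilon_i\tilde X_i\Bigr|\lesssim n\theta+\sqrt{nd\theta}\lesssim d.\qquad∎$$

For $d\ge3$ this class contains a copy of the affine halfspaces in $\mathbb R^{d-1}$. By [25, Section 7], the bound (2) then carries an extra factor of at least $\log(nh^2/d)$.

**Example.** The term $\Lambda$ cannot be dropped from Theorem 5(i). Let $\mu$ be uniform on $[0,1]$ and let $1\le k\le n$. Let $\mathcal F$ consist of $f^*\equiv-1$ and the classifiers equal to $1$ exactly on $[0,k/(2n)]\setminus J$, where $|J|\le k$. Up to null sets there are two classifiers, so $\Gamma_h\lesssim1/h$. With probability at least $1/2$, at most $k$ examples fall in the interval. With noiseless labels, some ERM then has $\mathcal E(\hat f)=k/2$.

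## 8. Discussion and Open Problems

Theorem 5 describes the transition anticipated in [25]. For $h>0$, Proposition 4 gives
$$\sup_{h\le t\le1}t\gamma(t)\lesssim\Gamma_h\lesssim\int_0^1\gamma\Bigl(\frac{t\vee h}8\Bigr)dt+\frac1h.$$
For constant $h$, both sides reduce to a fixed point of local entropy. As $h$ decreases, they separate in the same way as Sudakov's and Dudley's bounds, and the risk of ERM follows the intermediate quantity $\Gamma_h$.

The proof of the upper bound uses the noise condition only through (1). It therefore also covers misspecified models, with $f^*$ the best classifier in $\mathcal F$, under the Bernstein condition $R(f)-R(f^*)\ge h\mu(f\ne f^*)$ for all $f\in\mathcal F$.

Three questions remain.

1. The loss in (9) cannot be smaller than $\log^{1/3}(1/h)$, by the proof of Theorem 10. We do not know the correct power of the logarithm.
2. When $\Lambda$ dominates $\Gamma_{2h}$, Theorem 5 determines the risk of ERM over the net but not over the whole class. The example in Section 7 shows that an answer in this regime must use more than the distances $\rho$.
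3. Our lower bound requires $h\le1/2$. We do not obtain a matching description at a fixed marginal as $h\to1$.

## Appendix. Proofs

**Proof of Lemma 2.** Let $\phi(x)=\beta^{-1}\ln\sum_fe^{\beta x_f-\ell_f}$. Then
$$\max_f(x_f-\ell_f/\beta)\le\phi(x)\le\max_fx_f.$$
Let $w(x)$ be the distribution on $T$ proportional to $e^{\beta x_f-\ell_f}$. Taylor's formula gives
$$\phi(x+v)=\phi(x)+\nabla\phi(x)\cdot v+\beta\int_0^1(1-s)\operatorname{Var}_{w(x+sv)}(v)\,ds.$$
If the coordinates of $v$ differ by at most $2$, the ratios $w_f(x+sv)/w_f(x)$ lie in $[e^{-2\beta},e^{2\beta}]$. The corresponding variances are within the same factors, because $\operatorname{Var}_w(v)=\min_z\sum_fw_f(v_f-z)^2$.

We also have $\operatorname{Var}_w(v)=\frac12\sum_{f,g}w_fw_g(v_f-v_g)^2$. Since $U,U'$ are centered and $e^{4\beta}=1+\kappa$, for every $x$,
$$\begin{aligned}\mathbb E\phi(x+U)&\le\phi(x)+\tfrac\beta2e^{2\beta}\,\mathbb E\operatorname{Var}_{w(x)}(U)\\&\le\phi(x)+\tfrac\beta2e^{-2\beta}\,\mathbb E\operatorname{Var}_{w(x)}(U')\le\mathbb E\phi(x+U').\end{aligned}$$
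Replacing the summands one at a time gives $\mathbb E\phi(a+\Sigma)\le\mathbb E\phi(a+\Sigma')$. ∎

**Proof of Proposition 4.** For the lower bound, take $r>0$ with $\ln\mathcal M(r)\ge4t^2r$. There are $M\ge e^{4t^2r}$ classifiers with pairwise distances in $(r/2,2r]$, and $M\ge2$.

If $t^2r\le1$, let $\pi$ be uniform on two of them, at distance $z$. Then $r_\pi(t)=z/(1+e^{t^2z})\ge r/17$. Otherwise let $\pi$ be uniform on all of them. Then $H_\pi(t^2)\le2t^2r$, while
$$H_\pi(8t^2)\ge-\ln\bigl(M^{-1}+e^{-4t^2r}\bigr)\ge3t^2r.$$
Concavity gives $r_\pi(t)\ge r/7$.

For the upper bound, let $v=\gamma(t/8)+t^{-2}$ and let $N$ be a maximal $v$-packing. Partition $\mathcal F$ into cells according to a nearest element of $N$. If $f$ lies in the cell of $z\in N$, and this cell has mass $\pi_z>0$, then
$$\frac{\sum_g\pi(g)e^{-t^2\rho(f,g)/2}}{\sum_g\pi(g)e^{-t^2\rho(f,g)}}\le\frac{e^{5t^2v/2}}{\pi_z}\sum_g\pi(g)e^{-t^2\rho(z,g)/2}.$$
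By concavity and Jensen's inequality,
$$\tfrac{t^2}2r_\pi(t)\le H_\pi(t^2)-H_\pi(t^2/2)\le\tfrac52t^2v+\ln\sup_g\sum_{z\in N}e^{-t^2\rho(z,g)/2}.$$
By (4) and $t^2v\ge1$, the last sum is at most
$$\sum_{k\ge1}e^{kt^2v/4-(k-1)t^2v/2}\le4e^{t^2v/2}.$$
Hence $r_\pi(t)\le10v$. ∎

**Proof of Theorem 5(iv).** We first prove a form of the localization lemma of [25]. Let $a\in(0,1]$ be an absolute constant. Let $\zeta_i$ be i.i.d., independent of the $X_i$, with mean $ah$ and with values in an interval of length $2$. We claim that for $g\in\mathcal F$,
$$\mathbb E\sup_{f\in\mathcal F}\sum_i(-\zeta_i)\mathbf 1[f(X_i)\ne g(X_i)]\lesssim\gamma^{\rm loc}_{h,h}(n).\tag{19}$$

Condition on the $X_i$ and put $k=\gamma^{\rm loc}_{h,h}(n)+1$, so that $1\le\log\mathcal M^{\rm loc}(k,h)<hk$. For $j\ge0$, each $\rho_n$-ball of radius $2^jk/h$ is covered by at most $e^{hk}$ balls of radius $2^{j-1}k$. A maximal $k$-packing $N$ of $(\mathcal F,\rho_n)$ therefore has at most $e^{(j+1)hk}$ elements within distance $2^jk/h$ of $g$.

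Replacing $\mathcal F$ by $N$ changes the supremum by at most $3k$. By Hoeffding's lemma with parameter $ah$, the expected maximum over $N$ is at most
$$\frac1{ah}\ln\sum_{f\in N}e^{-a^2h^2\rho_n(f,g)/2}\le\frac1{ah}\ln\Bigl(e^{hk}+\sum_{j\ge1}e^{hk(j+1-a^22^{j-2})}\Bigr)\lesssim k.$$
This proves (19).

Apply Lemma 8 with $N$ equal to the support of $\pi$, so that $\psi_g(1/2)\ge0$ on this support. By monotonicity of $r_\pi$ and (19),
$$\int_0^1r_\pi(t\vee ch)\,dt\le2\int_{ch/2}^1r_\pi(t)\,dt\le168\max_{g\in N}\psi_g(ch/4)\lesssim\gamma^{\rm loc}_{h,h}(n).$$
This bounds $\Gamma_{ch}$. With $h=1$ it also gives $r_0\lesssim\gamma^{\rm loc}_{1,1}(n)$.

Finally, $V(g)\le2r_0+\sup_f(\rho_n(f,g)-2\rho(f,g))$. Let $\rho_n'$ be the distance on an independent sample, and write
$$\rho_n-2\rho_n'=\tfrac32(\rho_n-\rho_n')-\tfrac12(\rho_n+\rho_n').$$
Jensen's inequality and random exchanges between the two samples, as in the shifted symmetrization of [25], give
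$$\mathbb EV(g)\le2r_0+3\,\mathbb E\sup_f\sum_i\bigl(\varepsilon_i-\tfrac13\bigr)\mathbf 1[f(X_i)\ne g(X_i)].$$
By (19) with $h=1$ and $a=1/3$, the right side is $\lesssim\gamma^{\rm loc}_{1,1}(n)$. The inequality $\gamma^{\rm loc}_{1,1}(n)\le\gamma^{\rm loc}_{h,h}(n)$ follows from the definition. ∎
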